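\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{mydef}{Definition}
\newtheorem{myteo}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{myexe}{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\Nw}{N_{\mathrm{weak}}}
\newcommand{\Ne}{N_{\mathrm{exact}}}
\newcommand{\Db}{\overline{D}}

\begin{document}

\title{Hamming Metrization of Positive Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A metrizable channel can be decoded with the Hamming metric once its words are mapped into a large enough hypercube. We determine when a dimension polynomial in the block length $n$ suffices. We treat all additive metrics over a fixed finite alphabet, and all square memoryless channels with positive transition probabilities in which each letter is the unique most likely cause of itself.

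If ties must be preserved, polynomial dimension is possible exactly when the log-likelihood ratios form an $\ell_1$ metric. The optimum is then $\Theta(n^r)$, where $r$ is the rank of these ratios over $\mathbb{Q}$. If ties may be broken, polynomial dimension is possible exactly when the transition matrix is a Gaussian kernel with rescaled rows and columns. Outside the $\ell_1$ case the dimension is at least $n^{2r+1-o(1)}$, and $O(n^{2r+1})$ suffices in the Gaussian case if the kernel is nondegenerate or $r=1$. Whenever the dimension is not polynomial, it is exponential or there is no embedding at all.
\end{abstract}

keywords: Coding Theory; Hypercube Embeddings; Matched Metrics; Gray Maps; Negative Type.

\section{Introduction}

The Gray map turns the Lee metric on $\mathbb{Z}_4^n$ into the Hamming metric on $2n$ bits. A channel matched to the Lee metric can therefore be handled with the tools of binary coding theory, at the price of doubling the length.

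D'Oliveira and Firer \cite{dofi15} showed that such a translation exists for every metrizable channel\footnote{The problem of matching a metric to a channel is due to Massey \cite{mass67}. S\'eguin \cite{segu80} studied additive metrics. Firer and Walker \cite{fiwa16} metrized the Z-channel, and Qureshi \cite{qure16} all binary asymmetric channels.}: the words can be mapped into a Hamming cube so that maximum likelihood decoding becomes minimum distance decoding, for all codes at once. In this sense the Hamming metric is universal. However, their construction treats the $q^n$ words of length $n$ as an unstructured set, and it gives no bound on the dimension which is polynomial in $n$. They raised the problem of minimizing the dimension, and in \cite{dofi17} they gave an algorithm and general bounds for translation invariant metrics\footnote{The analogous problem for order preserving maps into normed spaces is studied in \cite{bili05}.}. For coding purposes one needs to know how the minimum grows with $n$ when the channel is fixed.

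We answer this question for additive metrics and for positive, reasonable memoryless channels (the terms are defined in Section \ref{sec:def}). Two notions of matching are in use, and we treat both. In the \emph{exact} one \cite{dofi15,segu80}, the nearest codewords are precisely the most likely ones. In the \emph{weak} one \cite{mass67,popl16}, every nearest codeword is a most likely one. Let $r$ be the dimension of the rational span of the log-likelihood ratios. There are three main results.

First, exact embeddings of polynomial dimension exist only when the log-likelihood ratios form an $\ell_1$ metric on the alphabet. The optimal dimension is then $\Theta(n^r)$, and it is attained by encoding one letter at a time, as the Gray map does. In all other cases every exact embedding, linear or not, has exponential dimension.

Second, weak embeddings of polynomial dimension exist for a larger class: the channels of the form $P(b|a)=\alpha_a\beta_b\exp(-\|p_a-p_b\|^2)$, where the $p_a$ are points of a Euclidean space. Outside this class every weak embedding has exponential dimension.

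Third, there is a gap between the two polynomial classes. Outside the $\ell_1$ case a weak embedding needs dimension $n^{2r+1-o(1)}$. For Gaussian kernels this exponent is sharp when the $p_a$ are affinely independent or $r=1$.

Thus an additive metric with integer values needs linear, essentially cubic, or exponential dimension in the weak sense, and nothing in between. The Lee metric is of the first kind, and the sum-rank metric with blocks of size at least $2\times2$ is of the last. For almost every binary asymmetric channel the exponent is $5$.

The sections are arranged as follows.

Section \ref{sec:def} defines the embeddings and the classes of channels.

In Section \ref{sec:upper} we construct the short embeddings.

In Section \ref{sec:profile} we introduce the profile of an embedding, which is the main tool for the lower bounds.

Section \ref{sec:exp} contains the two exponential lower bounds, and Section \ref{sec:gap} the bound $n^{2r+1-o(1)}$.

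In Section \ref{sec:class} we collect the results in Theorem \ref{teo:main} and apply it to some standard channels and metrics.

\section{Costs, Channels and Embeddings}\label{sec:def}

Let $A$ be an alphabet with $q\ge2$ letters. Functions on $A$ and on $A\times A$ are extended to words by summing over the positions.

\begin{mydef}
A \emph{cost} is a function $c:A\times A\to\mathbb{R}$ with $c(a,a)=0$ and $c(a,b)>0$ for $a\ne b$. Its \emph{rank} $r$ is the dimension of the $\mathbb{Q}$-vector space spanned by its values.
\end{mydef}

Every metric on $A$ is a cost. A channel $P(b|a)$ from $A$ to $A$ is \emph{positive} if all its entries are positive, and \emph{reasonable}\footnote{The term is from \cite{fiwa16}. The condition is necessary for an exactly matched metric to exist.} if $P(b|b)>P(b|a)$ for $a\neq b$. The cost of such a channel is
\[ c(a,b)=\log\frac{P(b|b)}{P(b|a)} .\]
If the channel is used $n$ times without memory and $y\in A^n$ is received, the most likely codewords $x$ are those which minimize $c(x,y)$.

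Let $H^N=\{0,1\}^N$ carry the Hamming metric $d_H$. Given $f:A^n\to H^N$, we write
\[ D(x,y)=d_H(f(x),f(y)),\qquad \Delta=\max_{x,y}D(x,y)\le N .\]
Since $2D(x,y)=N-\sum_i(-1)^{f_i(x)}(-1)^{f_i(y)}$, the matrix $D$ satisfies
\begin{equation}\label{eq:rank}
\rank D\le N+1 .
\end{equation}

\begin{mydef}
The map $f$ is a \emph{weak embedding} of $c$ if, for all $x,x',y\in A^n$,
\[ c(x,y)<c(x',y)\ \Rightarrow\ D(x,y)<D(x',y) .\]
It is an \emph{exact embedding} if the converse implication also holds. We denote by $\Nw(n)\le\Ne(n)$ the least $N$ for which such a map exists, or $\infty$ if there is none.
\end{mydef}

By looking at codes with two words, one sees that these are the two notions of matching described in the introduction. As in \cite{dofi15}, the same map is applied to codewords and to received words. Taking $x=y$ shows that an embedding is injective, so $D$ is a metric.

For $S\subseteq A$, the \emph{cut} $\delta_S(a,b)$ is $1$ if exactly one of $a,b$ lies in $S$, and $0$ otherwise.

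\begin{mydef}\label{def:classes}
A cost $c$ is
\begin{enumerate}
\item \emph{reversible} if there are a symmetric $d$ and a function $h:A\to\mathbb{R}$ with
\begin{equation}\label{eq:rev}
c(a,b)=d(a,b)+h(a)-h(b);
\end{equation}
\item \emph{Gaussian} if, in addition, $d(a,b)=\|p_a-p_b\|^2$ for some points $p_a\in\mathbb{R}^q$ (it is \emph{nondegenerate} if they are affinely independent);
\item \emph{$\ell_1$} if it is a nonnegative combination of cuts.
\end{enumerate}
\end{mydef}

In (\ref{eq:rev}) we necessarily have $2d(a,b)=c(a,b)+c(b,a)$. By Schoenberg's theorem \cite{scho38,dela97}, $d$ is a squared Euclidean distance if and only if it has \emph{negative type}, that is,
\begin{equation}\label{eq:neg}
\sum_{a,b}v_av_b\,d(a,b)\le0\quad\text{whenever}\quad\sum_av_a=0 .
\end{equation}
Nondegeneracy means that the inequality is strict for $v\ne0$. Cuts satisfy (\ref{eq:neg}), so every $\ell_1$ cost is Gaussian.

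For a reversible cost, the function
\[ s(x,y)=c(x,y)+2h(y)=d(x,y)+h(x)+h(y) \]
is symmetric, and for fixed $y$ it orders the words $x$ as $c$ does.

Mere existence of embeddings is an elementary matter. The negative half of the next proposition combines Kolmogorov's cycle criterion with the three point obstruction of \cite[Example 2.3]{fiwa16}.

\begin{mypro}\label{pro:exist}
If $c$ is reversible, then $\Ne(n)\le q^{4n}$. Otherwise $\Nw(n)=\infty$ for $n\ge3$.
\end{mypro}

\begin{proof}
Let $c$ be reversible. For $x\ne y$, put $k(x,y)=k$ if $s(x,y)$ is the $k$th largest value of $s$, so that $k\le q^{2n}$. For each pair $\{x,y\}$ take $k(x,y)$ coordinates which are $1$ on $x$ and $y$ only. Then add coordinates which are $1$ on a single word, until every word has weight $q^{3n}$. Now $D(x,y)=2q^{3n}-2k(x,y)>0$, so the embedding is exact.

If the sum $c(a,b)+c(b,e)+c(e,a)$ is unchanged by reversing the triple, for all letters $a,b,e$, then (\ref{eq:rev}) holds with $2h(a)=c(a,o)-c(o,a)$, where $o$ is any fixed letter. So if $c$ is not reversible, some such sum is smaller than its reverse. Let $x_0,x_1,x_2$ be the words $abe$, $bea$, $eab$ followed by a common suffix. Then $c(x_{i-1},x_i)<c(x_{i+1},x_i)$ for all $i$ modulo $3$. An embedding would give $D(x_0,x_1)<D(x_1,x_2)<D(x_2,x_0)<D(x_0,x_1)$. \qed
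\end{proof}

From now on $c$ is fixed and $n$ is large. Constants may depend on $c$, but not on $n$ or on the embedding.

\section{Finding Short Embeddings}\label{sec:upper}

Let $\mathcal{L}_n$ be the set of linear forms on $\mathbb{R}^{A\times A}$ with integer coefficients whose absolute values sum to at most $2n$. Each difference $c(x',y)-c(x,y)$ equals $\Lambda(c)$ for some $\Lambda\in\mathcal{L}_n$ which depends only on the three words. We first replace $c$ by a small integer cost which makes the same decisions. This is a standard kind of rounding (compare \cite{frta87}).

\begin{mylem}\label{lem:round}
Let $\Gamma$ be a fixed rational polyhedral cone of nonnegative matrices which contains $c$. There is an integer matrix $c'\in\Gamma$, with entries $O(n^{r-1})$, such that $\sign\Lambda(c')=\sign\Lambda(c)$ for all $\Lambda\in\mathcal{L}_n$.
\end{mylem}

\begin{proof}
The cost $c$ lies in a real space $V$ which has a basis of $r$ integer matrices. Consider the pointed cone
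\[ \{z\in V\cap\Gamma:\ \Lambda(z)\ge0\text{ for all }\Lambda\in\mathcal{L}_n\text{ with }\Lambda(c)\ge0\} .\]
In this basis it is defined by inequalities with integer coefficients $O(n)$. An extreme ray is determined by making $r-1$ independent inequalities tight. By Cramer's rule, it has an integer generator with entries $O(n^{r-1})$. By Carath\'eodory's theorem, $c$ is a combination with positive coefficients of at most $r$ generators. Let $c'$ be their sum.

If $\Lambda(c)=0$, then $\Lambda$ vanishes on the cone. If $\Lambda(c)>0$, then $\Lambda$ is nonnegative on these generators and positive on one of them. The remaining case follows by negating $\Lambda$. \qed
\end{proof}

\begin{myteo}\label{teo:l1}
Every cost satisfies $\Nw(n)=\Omega(n^r)$. If $c$ is $\ell_1$, it has an exact embedding of dimension $O(n^r)$ of the form $f(x)=g(x_1)\cdots g(x_n)$, where $g$ may depend on $n$.
\end{myteo}

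\begin{proof}
Choose values $c(a_i,b_i)$, $1\le i\le r$, which are independent over $\mathbb{Q}$. Let $y$ contain, for each $i$, a block of $\lfloor n/r\rfloor$ letters $b_i$. Changing $k_i$ letters of the $i$th block into $a_i$ gives a word of cost $\sum_ik_ic(a_i,b_i)$. These costs are distinct, so $D(\cdot,y)$ takes at least $(n/r)^r$ values in $\{0,\dots,N\}$.

If $c$ is $\ell_1$, apply Lemma \ref{lem:round} to the cone generated by the cuts. Write $c'=\sum_S\lambda_S\delta_S$ with $\lambda_S\geq0$, using linearly independent cuts. By Cramer's rule there is a positive integer $M$, depending only on $q$, such that all the $M\lambda_S$ are integers. Let $g$ have $M\lambda_S$ coordinates equal to the indicator of $S$, for each $S$. Then $g$ has $O(n^{r-1})$ coordinates, and $D=Mc'$. \qed
\end{proof}

Gaussian costs need not form a polyhedral cone, so rounding them takes an extra step.

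\begin{mylem}\label{lem:round2}
Let $c$ be Gaussian. There is a Gaussian cost $c'$, with entries at most $\rho=n^{O(1)}$, such that $\Lambda(c')\ge1$ whenever $\Lambda\in\mathcal{L}_n$ and $\Lambda(c)>0$. If $c$ is nondegenerate or $r=1$, we may take $\rho=O(n^{r-1})$.
\end{mylem}

\begin{proof}
Let $\mathcal{G}$ be the convex cone of nonnegative matrices with zero diagonal which satisfy (\ref{eq:rev}) and (\ref{eq:neg}). It is enough to find $c'$ in $\mathcal{G}$, since the coordinate forms belong to $\mathcal{L}_n$ and force it to be a cost.

If $r=1$, the ray through $c$ is rational. If $c$ is nondegenerate, it is an interior point of $\mathcal{G}$ within the rational space of matrices of the form (\ref{eq:rev}) with zero diagonal. In both cases $c$ lies in a rational polyhedral cone $\Gamma\subseteq\mathcal{G}$, and Lemma \ref{lem:round} applies.

In general, let $k=q^2+1$ and consider the statement
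\[ \text{``some $z\in\mathcal{G}$ with entries at most $\rho$ has $\Lambda_1(z),\dots,\Lambda_k(z)\ge1$''.} \]
By the Tarski--Seidenberg theorem, its truth is determined by the signs of finitely many integer polynomials in $\rho$ and in the coefficients of the $\Lambda_i$. These polynomials depend only on $q$. Substituting forms from $\mathcal{L}_n$, we get polynomials in $\rho$ with integer coefficients of size $n^{O(1)}$. Hence there is a $\rho_0=n^{O(1)}$, independent of the forms, such that the signs are constant for $\rho\ge\rho_0$.

If all the $\Lambda_i(c)$ are positive, a multiple of $c$ shows that the statement holds for large $\rho$. It therefore holds for $\rho_0$. By Helly's theorem in $\mathbb{R}^{q^2}$, a single $z$ works for all $\Lambda\in\mathcal{L}_n$ with $\Lambda(c)>0$. \qed
\end{proof}

The next construction samples the power series of a kernel, as in the random features of Kar and Karnick \cite{kaka12}.

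\begin{myteo}\label{teo:gauss}
If $c$ is Gaussian, then $\Nw(n)\le n^{O(1)}$. If, moreover, $c$ is nondegenerate or $r=1$, then $\Nw(n)=O(n^{2r+1})$.
\end{myteo}

\begin{proof}
Take $c'$ and $\rho$ from Lemma \ref{lem:round2}, and let $p_a$, $h$ and $s$ refer to $c'$. We may assume that one $p_a$ is the origin and that $\min h=0$. Then $\|p_a\|^2\le\rho$ and $0\le h(a)\le\rho/2$. Let $p(x)\in\mathbb{R}^{nq}$ be the concatenation of the $p_{x_i}$, and put $T=2nq\rho$. Note that $0\le s(x,y)\le T$.

Draw $K$ from the Poisson distribution of mean $1$, and then $j_1,\dots,j_K$ independently and uniformly from $\{1,\dots,nq\}$. For every word $x$ put
\[ \xi(x)=\exp\left(-\frac{\|p(x)\|^2+h(x)}{T}\right)\prod_{i=1}^K\frac{p(x)_{j_i}}{\sqrt\rho}\ \in[-1,1] .\]
The mean of $\prod_i\big(p(x)_{j_i}p(y)_{j_i}/\rho\big)$ is $\exp(-1+2\langle p(x),p(y)\rangle/T)$, so
\[ \mathbb{E}\,\xi(x)\xi(y)=\exp(-1-s(x,y)/T) .\]
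Given $\xi$, assign to each word $x$, independently, a random sign with mean $\xi(x)$. This defines one coordinate of $f$. It separates two distinct words $x,y$ with probability $F(s(x,y))$, where $F(t)=\frac12(1-e^{-1-t/T})$. On $[0,T]$ we have $F\ge1/4$ and $F'\ge1/(15T)$.

Take $N$ independent coordinates. By Hoeffding's inequality and a union bound over at most $q^{2n}$ pairs, some $N=O(nT^2)$ admits an outcome in which
\[ |D(x,y)/N-F(s(x,y))|<1/(30T)\quad\text{for all }x\ne y .\]
Suppose that $c(x,y)<c(x',y)$. If $x=y$, then $D(x,y)=0<D(x',y)$. Otherwise $s(x',y)\ge s(x,y)+1$, and again $D(x,y)<D(x',y)$. Thus $\Nw(n)=O(n^3\rho^2)$. \qed
\end{proof}

\section{Profiles}\label{sec:profile}

In Sections \ref{sec:profile} to \ref{sec:gap}, the cost $c$ is reversible and $f:A^n\to H^N$ is a weak embedding of it.

The \emph{composition} of a word lists how often each letter occurs. A word is \emph{balanced} if each letter occurs at least $n/(2q)$ times. If $w$ is balanced, then words of equal composition and of length at most $n/(2q)$ can be extended, by a common suffix, to words with the composition of $w$. We call this \emph{padding}.

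Let $\Db(x,y)$ be the average of $D(\pi x,\pi y)$ over all permutations $\pi$ of the $n$ positions. It is a nonnegative combination of cuts of $A^n$, so it satisfies the triangle inequality and has negative type. Since $D$ has integer values, and $c$ and $\Db$ are invariant under permutations, any two words $y,y'$ of equal composition satisfy
\begin{equation}\label{eq:mono}
c(x,y)<c(x',y')\ \Rightarrow\ \Db(x,y)+1\le\Db(x',y') .
\end{equation}

Fix two letters and call them $0$ and $1$. If $c$ is not symmetric, choose them so that $c(0,1)<c(1,0)$. Put $\lambda=c(0,1)+c(1,0)$.

\begin{mydef}
The \emph{profile} of $f$ at a balanced word $w$ is the function $\varphi(t)=\Db(x,w)$, for integers $0\le t\le n/(2q)$, where $x$ is obtained from $w$ by exchanging $t$ zeros with $t$ ones.
\end{mydef}

The value $\varphi(t)$ depends only on $t$ and on the composition of $w$, and the pair which defines it has cost $\lambda t$. By (\ref{eq:mono}) and the triangle inequality,
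\[ \varphi(0)=0,\qquad\varphi(t+1)\ge\varphi(t)+1,\qquad\varphi(t+t')\le\varphi(t)+\varphi(t') .\]

The profile of a letter by letter map is linear. We will show that if $c$ is not $\ell_1$, a profile is far from linear on every scale. For this we need an obstruction made of words of equal composition.

\begin{mylem}\label{lem:witness}
Let $c$ be symmetric and not $\ell_1$. Then there are words $z_a$, $a\in A$, of equal length and composition, such that the matrix $c^*(a,b)=c(z_a,z_b)$ is not $\ell_1$.
\end{mylem}

\begin{proof}
We have $q\ge3$, since a symmetric binary cost is a multiple of a cut. The matrix $\delta_{\{a\}}+\delta_{\{b\}}-\delta_{\{a,b\}}$ is nonzero exactly on the pair $\{a,b\}$, so the cuts span the symmetric matrices with zero diagonal. Hence $c$ violates a facet of the cone of cuts. That is, there is a linear form $\beta$, nonpositive on all cuts, such that $\beta(c)>0$ and the cuts given by
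\[ \mathcal{R}=\{S\subseteq A:\beta(\delta_S)=0\} \]
span a hyperplane. The family $\mathcal{R}$ contains $A$ and is closed under complements.

We claim that the indicator vectors $1_S$, $S\in\mathcal{R}$, span $\mathbb{R}^A$. Suppose that $v\ne0$ is orthogonal to all of them. Its entries sum to zero, so two of them, $v_a$ and $v_b$, are nonzero. For each letter $e$, the form $L_e(z)=\sum_{i\in A}v_iz(i,e)$ vanishes on every $\delta_S$ with $S\in\mathcal{R}$, because its value is the sum of $v$ over $S$ or over $A\setminus S$. The form $L_a$ involves the entry $z(a,b)$. For $e\ne a,b$, the form $L_e$ is nonzero and does not involve this entry. So two independent forms vanish on a hyperplane, which is absurd.

By the claim, and since $1_{A\setminus S}=1_A-1_S$, there are integers $M>0$ and $m_{e,S}\ge0$ such that
\[ M1_{\{e\}}+\sum_{S\in\mathcal{R}}m_{e,S}1_S \]
is a constant vector, for every letter $e\ne0$. Let $z_a$ begin with $M$ copies of $a$. Then, for each $e\ne0$ and $S\in\mathcal{R}$, append $m_{e,S}$ copies of $e$ if $a\in S$, and $m_{e,S}$ copies of $0$ otherwise. The number of occurrences of each $e\ne0$ in $z_a$ does not depend on $a$, so the compositions agree. Finally,
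\[ c^*=Mc+\sum_{e,S}m_{e,S}\,c(e,0)\,\delta_S ,\]
and hence $\beta(c^*)=M\beta(c)>0$. \qed
\end{proof}

\begin{mypro}\label{pro:sub}
Let $c$ be reversible and not $\ell_1$. There are an integer $B\ge2$ and a real $\gamma>0$, depending only on $c$, such that every profile satisfies
\[ \varphi(Bt)\le(B-1)\varphi(t)\quad\text{for }1\le t\le\gamma n .\]
\end{mypro}

\begin{proof}
In each of the two cases we take $\gamma$ so small that $Bt$ and the lengths of the words to be padded are at most $n/(2q)$.

Suppose that $c$ is not symmetric, so that $c(0,1)<\lambda/2$. Choose a positive integer $j$ with $(2j+1)c(0,1)<j\lambda$, and put $B=2j+1$. Pad $(01)^{Bt}$ and $(10)^{Bt}$ to words $x$ and $x'$, and let $y$ be $(00)^{Bt}$ followed by the same suffix. Then $c(y,x)=c(y,x')=Bt\,c(0,1)<jt\lambda$. By (\ref{eq:mono}),
\[ \varphi(Bt)=\Db(x,x')\le\Db(y,x)+\Db(y,x')\le2\varphi(jt)\le(B-1)\varphi(t) .\]

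Now suppose that $c$ is symmetric, and take $z_a$ and $c^*$ from Lemma \ref{lem:witness}. The cone of cuts is closed. Hence there is a positive integer $k$ such that no matrix in this cone is within $3$ of $kc^*/\lambda$ in every entry. Choose an integer $B>1+k\max c^*/\lambda$.

Assume that $\varphi(Bt)>(B-1)\varphi(t)$. Subadditivity then gives
\[ (j-1)\varphi(t)\le\varphi(jt)\le j\varphi(t)\quad\text{for }0\le j\le B .\]
Let $x_a$ be obtained by repeating $z_a$ exactly $kt$ times and padding. If $j=\lfloor kc^*(a,b)/\lambda\rfloor$, then $(j-1)t\lambda<c(x_a,x_b)<(j+1)t\lambda$. By (\ref{eq:mono}),
\[ (j-2)\varphi(t)\le\Db(x_a,x_b)\le(j+1)\varphi(t) .\]
So the matrix $\Db(x_a,x_b)/\varphi(t)$, which lies in the cone of cuts, is within $3$ of $kc^*/\lambda$. This contradicts the choice of $k$. \qed
\end{proof}

\section{Exponential Lower Bounds}\label{sec:exp}

For $u\in\mathbb{F}_2^m$, let $|u|$ be its weight. Given letters $a\neq b$, let $[u]_{ab}$ be the word of length $2m$ obtained by writing $ab$ for each zero of $u$ and $ba$ for each one. All these words have the same composition, and $c([u]_{01},[v]_{01})=\lambda|u+v|$.

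We begin with costs which are not Gaussian. The idea is to add binomial noise to a violation of (\ref{eq:neg}). After this smoothing, an increasing profile acts like a linear one unless it is exponentially steep\footnote{That independent noise can turn an inequality between means into an inequality for all increasing functions is the theme of \cite{post20}.}.

\begin{myteo}\label{teo:notgauss}
If $c$ is reversible and not Gaussian, then $\Nw(n)\ge2^{\Omega(n)}$.
\end{myteo}

\begin{proof}
Let $v$ violate (\ref{eq:neg}). Let $z,z'$ range over the $q!$ words which contain each letter once, and give $z$ the weight $\nu_z=v_{z_1}$. The weights sum to zero. The total weight of the words with $z_i=a$ is $(q-1)!\,v_a$ if $i=1$, and $-(q-2)!\,v_a$ otherwise. Summing over the positions, we get $\sum\nu_z\nu_{z'}d(z,z')>0$. We can therefore fix a positive integer $k$ such that
\[ \mu=\sum_{z,z'}\nu_z\nu_{z'}\,j_{zz'}>0,\quad\text{where}\quad j_{zz'}=\lfloor k\,d(z,z')/\lambda\rfloor-\sign(\nu_z\nu_{z'}) .\]
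Put $J=\max|j_{zz'}|$ and $m=\lfloor n/(8q)\rfloor$.

Fix a balanced word, let $\varphi$ be the profile at it, and set $\varphi(-1)=0$. For $u\in\mathbb{F}_2^m$, let $x(z,u)$ be the word $z^k[u]_{01}$, padded. The cost between $x(z,u)$ and $x(z',u')$ is $k\,d(z,z')+\lambda|u+u'|$. So (\ref{eq:mono}) gives, whatever the sign of $\nu_z\nu_{z'}$,
\[ \nu_z\nu_{z'}\,\Db(x(z,u),x(z',u'))\ge\nu_z\nu_{z'}\,\varphi(|u+u'|+j_{zz'}) .\]
Apply the negative type inequality for $\Db$, with weight $2^{-m}\nu_z$ on $x(z,u)$. If $T$ is binomial with parameters $m$ and $1/2$, we obtain
\[ 0\ge\sum_{z,z'}\nu_z\nu_{z'}\,\mathbb{E}\,\varphi(T+j_{zz'})=\sum_{i=1}^{m+J}g_iW_i .\]
Here $g_i=\varphi(i)-\varphi(i-1)$ and, because the weights sum to zero,
\[ W_i=\sum_{z,z'}\nu_z\nu_{z'}\big(\Pr[T\ge i-j_{zz'}]-\Pr[T\ge i]\big) .\]

The difference in parentheses is $\sign(j_{zz'})$ times a sum of $|j_{zz'}|$ probabilities $\Pr[T=i']$ with $|i'-i|\le J$. Consecutive probabilities have ratio $(m-i)/(i+1)$, which is close to $1$ when $i/m$ is close to $1/2$. Hence there is a constant $0<\eta<1/2$ such that
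\[ W_i\ge\frac\mu2\Pr[T=i]\quad\text{for }|i-m/2|\le\eta m .\]
For the other values of $i$, Hoeffding's inequality gives $|W_i|=O(e^{-\eta^2m})$. Since $g_i\ge1$ and $\sum_ig_i\le N$, we conclude that $0\ge\mu/4-O(Ne^{-\eta^2m})$. \qed
\end{proof}

For the remaining bounds we use Fourier analysis on a cube of words\footnote{Characters of cubes are used in a related way in \cite{acmn20}, to study which functions of a distance preserve embeddability or low rank.}. Let $m$ be odd, and let $E_m$ be the group of vectors of even weight in $\mathbb{F}_2^m$. Its characters are the functions $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$ with $|S|<m/2$. Let $\kappa_k(t)$ be the average of $\chi_S(u)$ over $|S|=k$ and $|u|=t$. It is unchanged if either $S$ or $u$ is held fixed. As a function of $t$ it is the normalized Krawtchouk polynomial of degree $k$ (see \cite[Chapter 5]{masl77}).

Let $F$ be any map from a power of $E_m$ to $H^N\subset\mathbb{R}^N$. By Parseval's identity,
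\begin{equation}\label{eq:fourier}
\avg_u\,d_H(F(u+z),F(u))=\sum_{\chi\ne1}a_\chi(1-\chi(z)),\qquad a_\chi=2\|\hat F(\chi)\|^2\ge0 .
\end{equation}
Averaging over $z$ shows that $\sum a_\chi$ is at most the diameter of the image of $F$.

\begin{myteo}\label{teo:exact}
If $c$ is reversible and not $\ell_1$, then $\Ne(n)\ge2^{\Omega(n)}$.
\end{myteo}

\begin{proof}
Let $f$ be exact, and let $m$ be the largest odd integer with $2m\le n/(2q)$. Fix a balanced word, with profile $\varphi$, and let $x(u)$ be $[u]_{01}$, padded. For a permutation $\pi$ and $u,v\in E_m$, put $D_\pi(u,v)=D(\pi x(u),\pi x(v))$.

For even $t$ with $0<t<m$, join two vectors of $E_m$ if their distance is $t$. This graph is connected, because every vector of weight $2$ is a sum of two vectors of weight $t$. Since $f$ preserves ties, $D_\pi$ takes the same value on edges which share a vertex. Hence $D_\pi(u,v)=F_\pi(|u+v|)$ for some function $F_\pi$. By (\ref{eq:fourier}),
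\[ D_\pi(u,v)=\sum_{0<|S|<m/2}a_S(1-\chi_S(u+v)),\qquad a_S\ge0 .\]
By uniqueness of this expansion, $a_S$ depends only on $|S|$.

The character $\chi_S$ is an eigenvector of $D_\pi$ with eigenvalue $-2^{m-1}a_S$. So if $a_S\ne0$ and $|S|=k$, then (\ref{eq:rank}) gives $2^k\le\binom mk\le N+1$. Thus $F_\pi$ is a nonnegative combination of the functions $1-\kappa_k$ with $k\le K=\log_2(N+1)$.

Let $X$ be the size of the intersection of a random $k$-set with a fixed $t$-set. Then $1-\kappa_k(t)=2\Pr[X\text{ is odd}]$. The indicator of this event lies between $X-X(X-1)$ and $X$, so
\[ \frac{tk}m\left(1-\frac{tk}m\right)\le\frac{1-\kappa_k(t)}2\le\frac{tk}m .\]
Let $B$ be as in Proposition \ref{pro:sub}. If $K<m/(2B^2)$, it follows that
\[ F_\pi(2B)\ge B(1-2BK/m)F_\pi(2)>(B-1)F_\pi(2) .\]
Averaging over $\pi$ gives $\varphi(2B)>(B-1)\varphi(2)$, a contradiction. Hence $N+1\ge2^{m/(2B^2)}$. \qed
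\end{proof}

\section{The Gap Between the Polynomial Classes}\label{sec:gap}

We now show that, unless $c$ is $\ell_1$, a weak embedding has dimension at least $n^{2r+1-o(1)}$. By taking finite differences of the rows of $D$ we will produce a very large matrix which is close to the identity. We then apply the following theorem of Alon.

\begin{mylem}[\cite{alon09}]\label{lem:alon}
Let $M$ be a real $k\times k$ matrix with ones on the diagonal and all other entries at most $\varepsilon$ in absolute value, where $k^{-1/2}\le\varepsilon<1/4$. Then, with an absolute implied constant,
\[ \rank M=\Omega\left(\frac{\log k}{\varepsilon^2\log(1/\varepsilon)}\right) .\]
\end{mylem}

We need three more lemmas. The first two are standard estimates.

\begin{mylem}\label{lem:poly}
Let $Q$ be a real polynomial of degree less than $R$, let $L\ge8R^2$ be an integer, and let $M$ be the maximum of $|Q|$ on $\{0,\dots,L\}$. Then
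\[ |Q(1)-Q(0)|\le4R^2M/L\qquad\text{and}\qquad M\le32R^2\avg_{0\le j\le L}|Q(j)| .\]
\end{mylem}

\begin{proof}
Let $M'$ be the maximum of $|Q|$ on the real interval $[0,L]$. Markov's inequality for polynomials gives $|Q'|\le2R^2M'/L$ there. Hence $|Q|\ge M'/2$ on a subinterval of length $L/(4R^2)$, which contains at least $L/(8R^2)$ integers. In particular $M'\le2M$, and both claims follow. \qed
\end{proof}

\begin{mylem}\label{lem:kraw}
Fix a positive integer $R$ and $0<\theta<1/2$. If $t$ is an integer with $|t-m/2|\le5m^{1-\theta}$, then $|\kappa_k(t)|=O(m^{-\theta R})$, uniformly for $R\le k\le m/2$.
\end{mylem}

\begin{proof}
Put $z=1-2t/m=O(m^{-\theta})$. We have $\kappa_0=1$, $\kappa_1=z$, and the three term recurrence $(m-k)\kappa_{k+1}=mz\kappa_k-k\kappa_{k-1}$. For $k\le m/4$ this gives
\[ |\kappa_{k+1}|\le\frac43|z||\kappa_k|+\frac{4k}{3m}|\kappa_{k-1}| .\]
Since $1/m\le m^{-2\theta}$, induction yields $\kappa_k=O(m^{-\theta k})$ for $k\le R+1$. For large $m$ the right side is also at most $\max(|\kappa_k|,|\kappa_{k-1}|)$. This proves the claim for $k\le m/4$.

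For $m/4<k\le m/2$, use the identity $\sum_t\binom mt\kappa_k(t)^2=2^m/\binom mk$. Our $t$ has $\binom mt=2^{m-o(m)}$, and $\binom mk\ge2^{m/4}$. So $\kappa_k(t)$ is exponentially small. \qed
\end{proof}

\begin{mylem}\label{lem:diam}
For each fixed $\eta>0$, words $x,y$ which differ in at least $\eta n$ positions satisfy $D(x,y)=\Omega(\Delta)$.
\end{mylem}

\begin{proof}
Let $2\nu$ be the ratio of the smallest positive value of $c$ on letters to the largest. If $0<d_H(z,z')\le\nu\,d_H(z'',z')$, then $c(z,z')<c(z'',z')$, and so $D(z,z')<D(z'',z')$.

Let $M(k)$ be the maximum of $D(z,y)$ over $d_H(z,y)\le k$. By this observation, $M(\lfloor\nu\eta n\rfloor)\le D(x,y)$. If $k<d_H(z,y)\le k+\lfloor\nu k\rfloor$, take $z'$ on a shortest path from $y$ to $z$, with $d_H(z',y)=k$. Then $D(z,z')<D(y,z')\le M(k)$. Hence $M(k+\lfloor\nu k\rfloor)\le2M(k)$. After a bounded number of such steps we get $\Delta\le2M(n)=O(D(x,y))$. \qed
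\end{proof}

For the rest of the section, $c$ is reversible and not $\ell_1$. Fix $0<\theta<1/2$ and put $R=\lceil r/\theta\rceil$. Constants may now depend on $\theta$.

Let $\mathcal{E}$ be the set of two element subsets of $A$, each written in a fixed order as $e=(a,b)$, and let $e_0=(0,1)$. Put $d_e=d(a,b)$ and $h_e=h(b)-h(a)$. Let $m$ be the largest odd integer with $m\le\gamma n$ and $3|\mathcal{E}|m\le n/4$, and put
\[ \ell=m^{1-\theta},\qquad\varepsilon=\ell^{-r},\qquad U=E_m^{\mathcal{E}} .\]

For $u\in U$ and $\alpha\in\{0,\dots,m\}^{\mathcal{E}}$, let $X(u,\alpha)\in A^n$ consist of the blocks
\[ [u_e]_{ab}\;b^{\alpha_e}\,a^{m-\alpha_e},\qquad e=(a,b)\in\mathcal{E}, \]
followed by a fixed suffix which contains each letter at least $n/(2q)$ times. This word is balanced, and its composition depends only on $\alpha$. Up to an additive term which does not depend on $u,v,\alpha,\alpha'$,
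\begin{equation}\label{eq:s}
s(X(u,\alpha),X(v,\alpha'))=\sum_e\Big(d_e\big(2|u_e+v_e|+|\alpha_e-\alpha'_e|\big)+h_e(\alpha_e+\alpha'_e)\Big) .
\end{equation}
The \emph{distance vector} of $(u,v)$ is $t=(|u_e+v_e|)_e$. When $\alpha'=\alpha$, the right side of (\ref{eq:s}) is the linear form
\[ \sigma(t,\alpha)=2\sum_e(d_et_e+h_e\alpha_e) .\]
The nonzero values of $c$ are the numbers $d_e\pm h_e$. So the coefficients of $\sigma$ span a $\mathbb{Q}$-vector space of dimension $r$.

\begin{mydef}
A \emph{state} is a pair $\omega=(t,\alpha)$ of integer vectors in which every $t_e$ is even and every $\alpha_e$ is divisible by $4$. We denote by $\mathcal{S}_j$ the set of states whose coordinates all lie within $j\ell$ of $m/2$.
\end{mydef}

Given a permutation $\pi$, put $D_{\pi,\alpha}(u,v)=D(\pi X(u,\alpha),\pi X(v,\alpha))$. For $\omega=(t,\alpha)$, let $K^-(\omega)$, $K(\omega)$ and $K^+(\omega)$ be the minimum, the mean and the maximum of $D_{\pi,\alpha}$ over the pairs with distance vector $t$. These depend on $\pi$.

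By (\ref{eq:fourier}), $K(t,\alpha)$ is a nonnegative combination of functions $1-\prod_e\kappa_{k_e}(t_e)$, with coefficients which depend on $\pi$ and $\alpha$ and sum to at most $\Delta$. Since $m^{-\theta R}\le\varepsilon$, Lemma \ref{lem:kraw} gives the following property.
\begin{itemize}
\item[(P)] On $\mathcal{S}_5$, if one coordinate $t_e$ varies and all the others are fixed, then $K$ is within $O(\varepsilon\Delta)$ of a polynomial in $t_e$ of degree less than $R$.
\end{itemize}

The definition of an embedding only compares pairs which share a word. The next lemma compares unrelated pairs.

\begin{mylem}\label{lem:chain}
Let $\omega,\omega',\omega''\in\mathcal{S}_7$ be congruent modulo $4$, with $\sigma(\omega)<\sigma(\omega')<\sigma(\omega'')$. Then $K^+(\omega)<K^-(\omega'')$.
\end{mylem}

\begin{proof}
Write the states as $(t,\alpha)$, $(t',\alpha')$ and $(t'',\alpha'')$, and put
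\[ t^1_e=\tfrac12(t_e+t'_e-|\alpha_e-\alpha'_e|),\qquad t^2_e=\tfrac12(t'_e+t''_e-|\alpha'_e-\alpha''_e|) .\]
These are even integers of size $m/2+o(m)$. Let $(u,v)$ and $(u'',v'')$ have distance vectors $t$ and $t''$. We construct $u',v'\in U$ such that $(v,u')$, $(u',v')$ and $(v',u'')$ have distance vectors $t^1$, $t'$ and $t^2$.

To get $u'_e$, flip $t^1_e$ coordinates of $v_e$. Divide the flips proportionally, up to rounding, between the coordinates where $v_e$ agrees with $u''_e$ and those where it does not. Then $j=|u'_e+u''_e|$ is even and equals $m/2+o(m)$. To get $v'_e$ from $u'_e$, flip $(t'_e+j-t^2_e)/2$ of the $j$ coordinates where $u'_e$ and $u''_e$ differ, and $(t'_e-j+t^2_e)/2$ of the others. This is possible because both numbers are integers of size $m/4+o(m)$.

Now consider the sequence
\[ X(u,\alpha),\ X(v,\alpha),\ X(u',\alpha'),\ X(v',\alpha'),\ X(u'',\alpha''),\ X(v'',\alpha'') .\]
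On consecutive words, the right side of (\ref{eq:s}) takes the values
\[ \sigma(\omega)<\frac{\sigma(\omega)+\sigma(\omega')}2<\sigma(\omega')<\frac{\sigma(\omega')+\sigma(\omega'')}2<\sigma(\omega'') .\]
Successive pairs share a word, and $s$ and $D$ are symmetric. So, after applying $\pi$, the distance $D$ increases along the sequence as well. Hence $D_{\pi,\alpha}(u,v)<D_{\pi,\alpha''}(u'',v'')$. \qed
\end{proof}

From here on, $t$ and $\alpha$ range over the vectors with $(t,\alpha)\in\mathcal{S}_1$. Define
\[ \mathrm{osc}(\pi,\alpha)=\max_t\big(K^+(t,\alpha)-K^-(t,\alpha)\big) .\]

\begin{mylem}\label{lem:osc}
For every $\pi$, the average of $\mathrm{osc}(\pi,\alpha)$ over $\alpha$ is $O(\varepsilon\Delta)$.
\end{mylem}

\begin{proof}
Consider the vectors whose coordinates are multiples of $4$ of absolute value at most $2\ell$. Let $\zeta$ be one on which $\sigma$ takes its least positive value. For $\omega\in\mathcal{S}_1$, let
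\[ I(\omega)=[K(\omega-2\zeta),K(\omega+2\zeta)]\subseteq[0,\Delta] .\]
By Lemma \ref{lem:chain}, applied to $\omega-2\zeta,\omega-\zeta,\omega$ and to $\omega,\omega+\zeta,\omega+2\zeta$, this interval contains $K^-(\omega)$ and $K^+(\omega)$. It is therefore enough to bound its length $G(\omega)$.

Let $\omega,\omega'\in\mathcal{S}_1$ be congruent modulo $4$, with $\sigma(\omega')>\sigma(\omega)$. By the choice of $\zeta$, the difference $\sigma(\omega')-\sigma(\omega)$ is at least $\sigma(\zeta)$. If it is at least $6\sigma(\zeta)$, then Lemma \ref{lem:chain}, applied to $\omega+2\zeta,\omega+3\zeta,\omega'-2\zeta$, shows that $I(\omega)$ and $I(\omega')$ are disjoint. So the states whose intervals contain a given real number have at most $6$ values of $\sigma$ in each of the $2^{|\mathcal{E}|}$ residue classes.

Each value of $\sigma$ is taken on a fraction $O(\ell^{-r})$ of $\mathcal{S}_1$. Indeed, choose $r$ coordinates whose coefficients are independent over $\mathbb{Q}$. They are determined by the value of $\sigma$ and the other coordinates. Hence each real number lies in a fraction $O(\varepsilon)$ of the intervals. Integrating over $[0,\Delta]$, we get
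\[ \avg_{\omega\in\mathcal{S}_1}G(\omega)=O(\varepsilon\Delta) .\]

It remains to pass from the average over $t$ to the maximum. By (P), in each variable $t_e$ the nonnegative function $G$ is within $O(\varepsilon\Delta)$ of a polynomial of degree less than $R$. The values of $t_e$ form an arithmetic progression, so Lemma \ref{lem:poly} gives $\max_{t_e}G=O(\avg_{t_e}G+\varepsilon\Delta)$. Applying this to each $e$ in turn,
\[ \max_tG(t,\alpha)=O\big(\avg_tG(t,\alpha)+\varepsilon\Delta\big) .\]
Now average over $\alpha$. \qed
\end{proof}

So for most $\alpha$, on pairs whose distances are all near $m/2$, the function $D_{\pi,\alpha}$ is very close to a polynomial of low degree. Proposition \ref{pro:sub} prevents this from extending down to distance zero.

\begin{mylem}\label{lem:diff}
There is a constant integer $L$ with the following property. Let $m_0=2\lfloor m/(2L)\rfloor$. For every profile $\varphi$ there is an integer $0\le j\le L-R$ with
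\[ \left|\sum_{i=0}^R(-1)^i\binom Ri\varphi((j+i)m_0)\right|\ge L^{-R}\Delta .\]
\end{mylem}

\begin{proof}
Take $L=B^k\ge8R^2$, with $k$ to be chosen, and put $\psi(j)=\varphi(jm_0)/\Delta\in[0,1]$ for $0\le j\le L$. For large $n$ we have $m/2\le Lm_0\le m$. So Lemma \ref{lem:diam} gives $\psi(L)\ge\eta_1$, for a constant $\eta_1>0$ which does not depend on $k$. Applying Proposition \ref{pro:sub} $k$ times, we get $\psi(1)\ge\eta_1/(B-1)^k$.

Suppose that all the $R$th differences of $\psi$ are smaller than $L^{-R}$ in absolute value. Let $Q$ be the polynomial of degree less than $R$ which agrees with $\psi$ on $0,\dots,R-1$. Summing the differences $R$ times gives $|\psi(j)-Q(j)|\le\binom jRL^{-R}\le1$. Thus $|Q|\le2$ on $\{0,\dots,L\}$. Since $R\ge2$, Lemma \ref{lem:poly} yields
\[ \frac{\eta_1}{(B-1)^k}\le\psi(1)=Q(1)-Q(0)\le\frac{8R^2}{B^k} .\]
This is false if the constant $k$ is large enough. \qed
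\end{proof}

\begin{myteo}\label{teo:gap}
If $c$ is reversible and not $\ell_1$, then $\Nw(n)\ge n^{2r+1-o(1)}$.
\end{myteo}

\begin{proof}
For each $\alpha$, take $j$ from Lemma \ref{lem:diff} for the profile $\varphi$ at the words $X(u,\alpha)$. Choose $z_0,\dots,z_R\in U$ with disjoint supports inside the component $e_0$, such that $z_0$ has weight $jm_0$ and the others have weight $m_0$. For $J\subseteq\{1,\dots,R\}$, put $z_J=z_0+\sum_{i\in J}z_i$. Define a matrix indexed by $U$:
\[ M_{\pi,\alpha}(u,v)=\sum_J(-1)^{|J|}D_{\pi,\alpha}(u+z_J,v) .\]
Its rows are linear combinations of rows of a submatrix of $D$. By (\ref{eq:rank}), its rank is at most $N+1$.

\emph{The diagonal.} The average of $D_{\pi,\alpha}(u+z_J,u)$ over $\pi$ is $\varphi((j+|J|)m_0)$. So the average of $|M_{\pi,\alpha}(u,u)|$ over $\pi$ is at least $L^{-R}\Delta$, while each of its values is at most $2^R\Delta$. Put $\eta=L^{-R}2^{-R-1}$, and call $u$ \emph{heavy} for $(\pi,\alpha)$ if $|M_{\pi,\alpha}(u,u)|\ge\eta\Delta$. Then $u$ is heavy in at least a fraction $\eta$ of the triples $(\pi,\alpha,u)$.

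By Lemma \ref{lem:osc} there is a constant $C$ such that $\mathrm{osc}(\pi,\alpha)>C\varepsilon\Delta$ for at most a fraction $\eta/2$ of the pairs $(\pi,\alpha)$. We can therefore fix $(\pi,\alpha)$ so that $\mathrm{osc}(\pi,\alpha)\le C\varepsilon\Delta$ and at least a fraction $\eta/2$ of $U$ is heavy. Write $M=M_{\pi,\alpha}$.

\emph{The other entries.} Call $u$ and $v$ \emph{compatible} if, for every $J$, all coordinates of the distance vector of $(u+z_J,v)$ lie within $\ell$ of $m/2$. This relation is symmetric. No $u$ is compatible with itself, since $m_0>2\ell$.

Only the coordinate $e_0$ of these distance vectors depends on $J$. As the supports of the $z_i$ are disjoint, this coordinate has the form $\tau_0+\sum_{i\in J}\tau_i$, for integers $\tau_i$ which depend on $u$ and $v$. If $u$ and $v$ are compatible, then (P) and the bound on $\mathrm{osc}(\pi,\alpha)$ give one polynomial $Q$, of degree less than $R$, such that
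\[ D_{\pi,\alpha}(u+z_J,v)=Q\Big(\tau_0+\sum_{i\in J}\tau_i\Big)+O(\varepsilon\Delta)\quad\text{for all }J .\]
The alternating sum over $J$ is an $R$-fold finite difference, which annihilates $Q$. Hence $M(u,v)=O(\varepsilon\Delta)$.

\emph{The submatrix.} A uniform element of $E_m$ is a uniform element of $\mathbb{F}_2^m$ conditioned on an event of probability $1/2$. By Hoeffding's inequality, each $u$ is therefore incompatible with a fraction $O(e^{-2\ell^2/m})$ of $U$. Choosing greedily, we find a set $Z$ of heavy, pairwise compatible vectors with $\log|Z|=\Omega(m^{1-2\theta})$.

Restrict $M$ to $Z\times Z$, and divide each row by its diagonal entry. The other entries become $O(\varepsilon)$. By Lemma \ref{lem:alon},
\[ N+1=\Omega\left(\frac{m^{1-2\theta}\,m^{2r(1-\theta)}}{\log m}\right)=\Omega\left(\frac{n^{2r+1-(2r+2)\theta}}{\log n}\right) .\]
Since $\theta$ can be taken arbitrarily small, the theorem follows. \qed
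\end{proof}

\section{Classifying Channels}\label{sec:class}

\begin{myteo}\label{teo:main}
Let $c$ be a fixed cost of rank $r$, for instance a metric on $A$ or the cost of a positive reasonable channel. As $n\to\infty$, the following holds.
\begin{enumerate}
\item If $c$ is $\ell_1$, then $\Nw(n)$ and $\Ne(n)$ are $\Theta(n^r)$.
\item If $c$ is Gaussian and not $\ell_1$, then $\Ne(n)=2^{\Theta(n)}$ and
\[ n^{2r+1-o(1)}\le\Nw(n)\le n^{O(1)} .\]
If, moreover, $c$ is nondegenerate or $r=1$, then $\Nw(n)=O(n^{2r+1})$.
\item If $c$ is reversible and not Gaussian, then $\Nw(n)$ and $\Ne(n)$ are $2^{\Theta(n)}$.
\item If $c$ is not reversible, then both are infinite for $n\ge3$.
\end{enumerate}
\end{myteo}

\begin{proof}
Proposition \ref{pro:exist} gives the last item and the exponential upper bounds. The first item is Theorem \ref{teo:l1}. The second follows from Theorems \ref{teo:gauss}, \ref{teo:exact} and \ref{teo:gap}, and the third from Theorem \ref{teo:notgauss}. \qed
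\end{proof}

The first three cases already occur in a single family of ternary channels.

\begin{myexe}
For an integer $k\ge1$, consider the channel whose rows, indexed by the letter sent, are
\[ P_k=\frac1{2^k+2}\begin{pmatrix}2^k&1&1\\2^{k-1}&\ 2\ &2^{k-1}\\1&1&2^k\end{pmatrix},\qquad\text{with cost}\qquad c=\begin{pmatrix}0&\ 1\ &k\\1&0&1\\k&1&0\end{pmatrix} \]
in base $2$. Here $r=1$. On three points, being $\ell_1$ is the same as satisfying the triangle inequality, so $c$ is $\ell_1$ exactly for $k\le2$. It is Gaussian exactly when $\sqrt k\le2$. Hence $\Nw(n)$ is linear for $k=1,2$, is $n^{3+o(1)}$ for $k=3,4$, and is exponential for $k\ge5$. The exact dimension is exponential as soon as $k\ge3$.
\end{myexe}

\begin{myexe}
Consider the binary asymmetric channel with $P(1|0)=p$ and $P(0|1)=p'$, where $p,p'>0$, $p\ne p'$ and $p+p'<1$. Its cost\footnote{Up to scaling, this is the discrepancy function of \cite{cora20}.} is given by
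\[ c(0,1)=\log\frac{1-p'}p,\qquad c(1,0)=\log\frac{1-p}{p'} .\]
Every binary cost is Gaussian and nondegenerate. This one is not symmetric, so it is not $\ell_1$. Thus $\Nw(n)=n^{3+o(1)}$ if $c(0,1)/c(1,0)$ is rational. Otherwise, and so for almost all $(p,p')$, we have $\Nw(n)=n^{5+o(1)}$.
\end{myexe}

\begin{myexe}
Twice the Lee metric on $\mathbb{Z}_q$ is the sum of the cuts given by the $q$ arcs with $\lfloor q/2\rfloor$ elements. So the Lee metric needs dimension $\Theta(n)$.

The sum-rank metric behaves differently. Let $A$ be the set of $2\times2$ matrices over a field with $k$ elements, and let $c(X,Y)=\rank(X-Y)$. Let $\chi$ be a nontrivial additive character of the field. The sum of $\chi(\tr X)$ is $-1$ over the nonzero matrices, and $-(k+1)$ over those of rank one. Hence
\[ \sum_X\rank(X)\,\chi(\tr X)=-2+(k+1)>0 .\]
It follows that the real or the imaginary part of $v_X=\chi(\tr X)$ violates (\ref{eq:neg}). Larger blocks contain this configuration. Therefore the sum-rank metric with $n$ blocks of any fixed size, at least $2\times2$, needs dimension $2^{\Theta(n)}$, even in the weak sense.
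\end{myexe}

\begin{myexe}
Let $c(a,b)=w(a+b)$ be a translation invariant metric on $A=\mathbb{F}_2^k$. There are unique real numbers $x_I$ such that
\[ w(a)=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}x_I\,\frac{1-\chi_I(a)}2 .\]
They are the solution of the set pattern associated with $w$ in \cite{dofi15}, where negative values are removed by adding a constant to all the nonzero weights.

If every $x_I\ge0$, then $c$ is $\ell_1$ and the dimension is $\Theta(n^r)$. If some $x_I<0$, then $\sum_aw(a)\chi_I(a)=-2^{k-1}x_I>0$, so $v=\chi_I$ violates (\ref{eq:neg}). Thus a single negative entry in the solution forces every embedding of the additive metric on $A^n$ to have exponential dimension.
\end{myexe}

\section{Future Work}

Theorem \ref{teo:main} leaves the following problems open:
\begin{itemize}
\item Extend the classification to channels with zero transition probabilities, whose costs take the value $\infty$.
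\item Determine the exponent of $\Nw(n)$ for degenerate Gaussian costs of rank $r\ge2$ which are not $\ell_1$.
\item Remove the factor $n^{o(1)}$ in the second case of the theorem.
\item Find the exponential rates in the second and third cases.
\item Replace the random embedding of Theorem \ref{teo:gauss} by an explicit one of the same dimension.
\end{itemize}

\end{document}
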